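\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1 }
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}_n}

\begin{document}

\begin{center}
{\LARGE\bf The Exact Minimax Error for the Average Rotation\\[2mm] of a Circular Outcome}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
For a linear outcome, the difference between two counterfactual means is the mean of the individual effects. For a circular outcome, the average direction treatment effect (ADTE) of Wu (2025) lacks this property. In this article, we determine how far any method can repair it. Suppose that treatment rotates each individual by at most $\eps<\pi$ and that the two mean resultant lengths average at least $\rho\in(0,1)$. We prove that every estimator of the average rotation has worst-case mean absolute error at least $R(\rho,\eps)$ at every sample size, even in a randomized experiment. The graph of $R(\cdot,\eps)$ is an explicit polygon whose vertices come from a continued fraction of $\pi/\eps$. Under ignorability, overlap and consistent propensity estimation, an inverse probability weighted estimator attains this bound in the limit. We also characterize the errors attainable when $\eps$ is unknown. For $\rho>\sin(\eps/2)$, we compute the worst-case error of the ADTE exactly and give a tuning-free estimator whose limiting worst-case error is less than half of it. The main tool is a sharp form of Freiman's lemma on points and arcs, valid for every arc length.

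\section{Introduction}
\textit{Circular data} record directions, phases and times of day. A treatment acts on such an outcome by turning it through an angle, and this angle varies between individuals. For instance, a work schedule may delay one worker's sleep by two hours and advance another's by one. Wu (2025) brought circular outcomes into the counterfactual framework through the average direction treatment effect (ADTE), the difference between two mean directions, and the average length treatment effect (ALTE), the difference between two mean resultant lengths. That article established asymptotic normality of their inverse probability weighted (IPW) estimators, and it read an estimated ADTE as the average delay in the sleep of railroad dispatchers. This reading raises two questions. How far can the ADTE be from the average individual rotation, and how much closer can any other method come?

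The relation between population and individual effects has been examined for other complex outcomes. Lin et al.\ (2023) showed that the two agree for Wasserstein means of distributions on the line. Kurisu et al.\ (2024) defined population effects through Fr\'echet means in geodesic spaces. For elastic means of curves, Chabassier et al.\ (2026) proved that the individual estimand is not identified. On the circle, Delon et al.\ (2010) described the monotone couplings of two distributions by one shift parameter, and we use their couplings below. To our knowledge, the error with which an average rotation can be recovered has not been determined, either for the ADTE or for the best procedure.

In this article, we determine both errors when the individual rotations are bounded by $\eps$ and the concentration is at least $\rho$. The limiting minimax error is a concave, piecewise linear function $R(\rho,\eps)$ of $\rho$. It equals $(1-\rho)\eps$ when $\pi/\eps$ is an integer, and it has infinitely many pieces when $\pi/\eps$ is irrational. For $\rho>\sin(\eps/2)$, the worst-case error of the ADTE exceeds $2R(\rho,\eps)$, and its ratio to $R(\rho,\eps)$ tends to $1+1/\rho$ as $\eps\to0$. For $\rho<\sin(\eps/2)$, the ADTE can be a half turn while the average rotation is zero. The formula for $R$ comes from an extremal problem on arcs, parts of which were solved in additive number theory by Freiman, Lev (2005, 2007) and R{\o}dseth (2008). We solve it over its whole range.

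Section \ref{S2} presents the arc inequality and the identified set of the average rotation. Section \ref{S3} constructs the estimators and states the lower and upper bounds. We evaluate the bounds in Section \ref{S4} and conclude in Section \ref{S5}. All proofs are in the Supporting Information.

\section{Individual Effects for Circular Outcomes}\label{S2}
In this section, we first ask how much mass a concentrated distribution can leave on every arc. We then show that this quantity governs the identification of the average rotation.

\subsection{Circular Distributions and Their Arcs}
Let $\Theta$ be a random angle in $[0,2\pi)$, possibly with atoms. Its \textit{mean resultant length} and \textit{mean direction} are the modulus and argument of $E(e^{i\Theta})$. We extend its distribution and quantile functions to the real line by
\begin{equation}\label{lift}
F(x)\triangleq 1+E\Big\lfloor \frac{x-\Theta}{2\pi}\Big\rfloor,\qquad Q(v)\triangleq\inf\{x:F(x)\ge v\}.
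\end{equation}
Then $Q(v)\le x$ if and only if $v\le F(x)$, and $Q(v+1)=Q(v)+2\pi$. If $V$ is uniform on $(0,1)$ and $c$ is a constant, $Q(V+c)$ has the law of $\Theta$ modulo $2\pi$. For $\eps\in(0,\pi)$, the least mass of an arc of length $2\eps$ is
$$m(F,\eps)\triangleq\inf_x\{F(x+2\eps)-F(x)\}.$$

Our bound uses the Hirzebruch--Jung continued fraction of $\pi/\eps$ (e.g., Fulton, 1993, Section 2.6). Start from $(N_0,k_0)=(0,-1)$ and $(N_1,k_1)=(1,0)$, and write $\delta_j\triangleq N_j\eps-\pi k_j$. For $j\ge1$, as long as $\delta_j>0$, set
\begin{equation}\label{rec}
b_j\triangleq\lceil\delta_{j-1}/\delta_j\rceil,\qquad (N_{j+1},k_{j+1})\triangleq b_j(N_j,k_j)-(N_{j-1},k_{j-1}).
\end{equation}
Let $R(\cdot,\eps)$ be the function that interpolates linearly between the points
\begin{equation}\label{vertices}
(\rho_j,R_j)\triangleq\bigg(\frac{\sin\delta_j}{N_j\sin\eps},\ \frac{\pi k_j}{N_j}\bigg),\qquad j\ge1,
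\end{equation}
with $R(0,\eps)\triangleq\eps$.

\begin{lemma}\label{polygon}
For every $\eps\in(0,\pi)$, we have that
\begin{itemize}
\item[(i)] $R(\cdot,\eps)$ is well defined, continuous, concave and strictly decreasing on $[0,1]$, with $R(1,\eps)=0$. It has finitely many linear pieces if and only if $\eps/\pi$ is rational;
\item[(ii)] if $G:[0,\eps/\pi]\to[0,1]$ is the inverse of $R(\cdot,\eps)/\pi$, then for every integer $N\ge1$,
$$\frac{|\sin N\eps|}{N\sin\eps}\le G\bigg(\frac{\lfloor N\eps/\pi\rfloor}{N}\bigg).$$
\end{itemize}
\end{lemma}

\begin{theorem}[Points and Arcs]\label{arcs}
Let $\eps\in(0,\pi)$ and $\rho\in[0,1]$. The maximum of $\pi\, m(F,\eps)$ over all circular distributions with mean resultant length $\rho$ equals $R(\rho,\eps)$.
\end{theorem}

By passing to complements, Theorem \ref{arcs} gives the largest first Fourier coefficient of a distribution with mass at most $1-m$ on every arc of length $\varphi=2\pi-2\eps$. The case $\varphi=\pi$ is Freiman's lemma (see Lev, 2005). For $\varphi\le\pi$, the first edge of the polygon is the bound of Lev (2005), and the vertices with $k_j=N_j-1$ lie on the bound of Lev (2007). R{\o}dseth (2008) gave a version for separated points that is sharp when $1-m\ge1/\lfloor2\pi/\varphi\rfloor$. We have not found the general statement in the literature. In particular, these results leave out $\eps<\pi/2$, the range most relevant to treatment effects. Lemma \ref{polygon} and Theorem \ref{arcs} are proved in Appendices \ref{AppA} and \ref{AppB}.

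\subsection{Counterfactual Framework for the Average Rotation}
Let $A\in\{0,1\}$ be the treatment, $\mathbf X$ the covariates, and $p(\mathbf x)\triangleq P(A=1\mid\mathbf X=\mathbf x)$ the propensity score. The potential outcome $\Theta^{(a)}\in[0,2\pi)$ has mean direction $\mu^{(a)}$, mean resultant length $\rho^{(a)}$, and functions $F_a,Q_a$ as in (\ref{lift}). The ADTE $\tau$ is the representative of $\mu^{(1)}-\mu^{(0)}$ in $(-\pi,\pi]$. The \textit{individual rotation} $D$ is the representative of $\Theta^{(1)}-\Theta^{(0)}$ in $(-\pi,\pi]$. Our target is the \textit{average rotation}, the real number
$$\kappa\triangleq E(D).$$
We observe $\mathcal O=(A_i,\mathbf X_i,\Theta_i)_{i=1}^n$ and impose the following conditions.
\begin{itemize}
\item[(C1)] The units are independent and identically distributed, and $\Theta=\Theta^{(A)}$.
\item[(C2)] Given $\mathbf X$, the pair $(\Theta^{(0)},\Theta^{(1)})$ is independent of $A$.
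\item[(C3)] $\eta\le p(\mathbf X)\le1-\eta$ for a constant $\eta>0$.
\item[(C4)] Each $\Theta^{(a)}$ has a density, and $\rho^{(a)}>0$.
\item[(C5)] $|D|\le\eps$, where $\eps\in(0,\pi)$.
\item[(C6)] $\bar\rho\triangleq(\rho^{(0)}+\rho^{(1)})/2\ge\rho$, where $\rho\in(0,1)$.
\end{itemize}
Conditions (C1)--(C4) hold in the setting of Wu (2025), where the propensity score is logistic in bounded covariates. Conditions (C5) and (C6) set the size of the effects and the concentration of the outcomes. We fix an arbitrary law of $(A,\mathbf X)$ satisfying (C3), and write $\M(\rho,\eps)$ for the class of populations with this law that satisfy (C1)--(C6).

Weighting identifies $F_0$ and $F_1$. To describe what they say about $\kappa$, put $\kappa_0\triangleq\int_0^{2\pi}(F_0-F_1)\,dx$ and, for $t\in(0,\pi)$,
\begin{equation}\label{LU}
\begin{aligned}
L(t)&\triangleq\kappa_0+2\pi\sup_x\{F_1(x)-F_0(x+t)\},\\
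U(t)&\triangleq\kappa_0+2\pi\inf_x\{F_1(x)-F_0(x-t)\}.
\end{aligned}
\end{equation}

\begin{lemma}[Identified Set]\label{ident}
Let $F_0,F_1$ be any two circular distributions and let $s,t\in(0,\pi)$. The values of $E(D)$ over all their couplings with $-s\le D\le t$ form the interval $[L(s),U(t)]$, read as empty if $L(s)>U(t)$. In all cases,
\begin{equation}\label{width}
U(t)-L(s)\le 2R\big(\bar\rho,(s+t)/2\big).
\end{equation}
\end{lemma}

The interval can have positive length because mass can circulate around the circle without changing either marginal distribution. A circulation with bounded steps must visit every sufficiently long arc, so the emptiest such arc limits its size. The proof is in Appendix \ref{AppC}.

\section{Methodology}\label{S3}
\subsection{Inverse Probability Weighted Estimators}
Let $\widehat p$ be an estimator of $p$ that is computed from $(A_i,\mathbf X_i)_{i=1}^n$ and takes values in $[\eta,1-\eta]$. Let $\widetilde F_1$ and $\widetilde F_0$ be the distributions that put masses proportional to
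$$\frac{A_i}{\widehat p(\mathbf X_i)}\qquad\text{and}\qquad\frac{1-A_i}{1-\widehat p(\mathbf X_i)}$$
on the points $\Theta_i$, with equal masses if the arm is empty. These are the H\'ajek weights used by Wu (2025), whose estimators retain only the first trigonometric moments. Write $\widetilde L,\widetilde U,\widetilde\rho$ for $L,U,\bar\rho$ evaluated at $(\widetilde F_0,\widetilde F_1)$.

When $\eps$ is known, we use the midpoint
\begin{equation}\label{mid}
\widetilde\kappa_\eps\triangleq\{\widetilde L(\eps)+\widetilde U(\eps)\}/2.
\end{equation}
When it is unknown, we choose a continuous function $r:(0,\pi)\to[0,\infty)$, which states the error we accept at each effect size, and use
\begin{equation}\label{adapt}
\widetilde\kappa_r\triangleq\frac12\sup_{0<t<\pi}\{\widetilde U(t)-r(t)\}+\frac12\inf_{0<t<\pi}\{\widetilde L(t)+r(t)\}.
\end{equation}
Midpoint rules are classical in optimal recovery (see Donoho, 1994), and comparing constraints across scales follows the idea of Lepskii (1991). Finally, define
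$$\lambda(t)\triangleq\frac{t+\sin t}{1+\cos t}=t+\frac{t^3}{6}+O(t^5),$$
and let $\widetilde\kappa_*$ be (\ref{adapt}) with $r(t)=(1-\widetilde\rho)\lambda(t)$. This estimator uses neither $\eps$ nor $\rho$.

\subsection{Theoretical Results}
Fix $\rho\in(0,1)$. The worst-case error of an estimator $T=T(\mathcal O)$ is
$$\Err(T;\eps)\triangleq\sup_{\M(\rho,\eps)}E|T-\kappa|.$$
Sampling error enters through
$$\zeta_n\triangleq\frac{16}{\eta\sqrt n}+\frac{4}{\eta^2}\,E\bigg\{\frac1n\sum_{i=1}^n|\widehat p(\mathbf X_i)-p(\mathbf X_i)|\bigg\}.$$
We call $\widehat p$ \textit{consistent} if $\zeta_n\to0$. In a randomized experiment one may take $\widehat p=p$, which gives $\zeta_n=O(n^{-1/2})$.

\begin{theorem}\label{minimax}
Under conditions (C1)--(C6), we have that, for every $n\ge1$,
\begin{itemize}
\item[(i)] every estimator $T$ satisfies
$$\Err(T;\eps_1)+\Err(T;\eps_2)\ge2R\big(\rho,(\eps_1+\eps_2)/2\big)\quad\text{for all }\eps_1,\eps_2\in(0,\pi),$$
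and in particular $\Err(T;\eps)\ge R(\rho,\eps)$;
\item[(ii)] $\Err(\widetilde\kappa_\eps;\eps)\le R(\rho,\eps)+4\pi\zeta_n$;
\item[(iii)] if $r$ is continuous and
\begin{equation}\label{profile}
r(\eps_1)+r(\eps_2)\ge2R\big(\rho,(\eps_1+\eps_2)/2\big)\quad\text{for all }\eps_1,\eps_2\in(0,\pi),
\end{equation}
then $\Err(\widetilde\kappa_r;\eps)\le r(\eps)+4\pi\zeta_n$ for all $\eps\in(0,\pi)$.
\end{itemize}
\end{theorem}

If $\widehat p$ is consistent, (i) and (ii) show that the minimax error converges to exactly $R(\rho,\eps)$. Moreover, by (i) and (iii), a continuous error curve $r$ can be guaranteed in the limit for all $\eps$ at once if and only if it satisfies (\ref{profile}). The populations that prove (i) are regular. They have positive smooth marginal densities, no confounding and zero ALTE. The proof is in Appendix \ref{AppD}.

We turn to the ADTE. Its IPW estimators converge to $\tau$, so their limiting error for the average rotation is $|\tau-\kappa|$.

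\begin{theorem}\label{adte}
Under conditions (C1)--(C6), we have that
\begin{itemize}
\item[(i)] if $\rho>\sin(\eps/2)$, then
$$\sup_{\M(\rho,\eps)}|\tau-\kappa|=B(\rho,\eps)\triangleq2\arcsin\bigg\{\frac{\sin(\eps/2)}{\rho}\bigg\}-\eps\,\frac{\{\rho^2-\sin^2(\eps/2)\}^{1/2}}{\cos(\eps/2)};$$
\item[(ii)] if $\rho<\sin(\eps/2)$, then $\M(\rho,\eps)$ contains a population with $\kappa=0$ and $\tau=\pi$.
\end{itemize}
\end{theorem}

The ADTE needs no knowledge of $\eps$ or $\rho$, so it should also be compared with an estimator that needs none.

\begin{theorem}\label{compare}
Under conditions (C1)--(C6), we have that
\begin{itemize}
\item[(i)] $(1-\rho)\eps\le R(\rho,\eps)\le(1-\rho)\lambda(\eps)$;
\item[(ii)] $(1-\rho)\lambda(\eps)<B(\rho,\eps)/2$ whenever $\rho>\sin(\eps/2)$;
\item[(iii)] $\Err(\widetilde\kappa_*;\eps)\le(1-\rho)\lambda(\eps)+\pi\{4+\lambda(\eps)\}\zeta_n$.
\end{itemize}
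\end{theorem}

Hence, for consistent $\widehat p$, the single estimator $\widetilde\kappa_*$ more than halves the limiting worst-case error of the ADTE at every pair with $\rho>\sin(\eps/2)$. It is also within the factor $\lambda(\eps)/\eps=1+O(\eps^2)$ of the lower bound. In contrast, $B(\rho,\eps)\sim(\rho^{-1}-\rho)\eps$ as $\eps\to0$, so $B/R\to1+1/\rho$. Theorems \ref{adte} and \ref{compare} are proved in Appendices \ref{AppE} and \ref{AppF}.

\section{Numerical Studies}\label{S4}
We evaluate the formulas on the 24-hour clock; no simulation is involved. If $\eps=\pi/N$ for an integer $N\ge2$, recursion (\ref{rec}) stops after one step and $R(\rho,\eps)=(1-\rho)\eps$. This covers bounds of $1,2,3,4$ and $6$ hours. For $5$ hours, the fractions $k_j/N_j$ are $0/1$, $1/3$, $2/5$ and $5/12$, and the vertices are
$$(1,\,0),\qquad(0.244,\,4\text{ h}),\qquad(0.054,\,4.8\text{ h}),\qquad(0,\,5\text{ h}).$$
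This polygon lies strictly above its chord, which is the average of the lines for $4$ and $6$ hours. By Theorem \ref{minimax}(i), no estimator is asymptotically minimax for both $4$ and $6$ hours. Table \ref{tab} compares the three errors.

\begin{table}[h]
\centering
\caption{Limiting worst-case errors in hours. The columns for $\widetilde\kappa_*$ show the upper bound $(1-\rho)\lambda(\eps)$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{$\eps=2$ hours}&\multicolumn{3}{c}{$\eps=5$ hours}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$\rho$&Minimax&$\widetilde\kappa_*$&ADTE&Minimax&$\widetilde\kappa_*$&ADTE\\
\midrule
0.9&0.20&0.21&0.44&0.53&0.69&1.50\\
0.7&0.60&0.63&1.55&1.59&2.07&5.88\\
0.5&1.00&1.05&3.27&2.65&3.45&$\ge12$\\
0.2&1.60&1.68&$\ge12$&4.18&5.52&$\ge12$\\
\bottomrule
\end{tabular}
\end{table}

The ambiguity also occurs in the wrapped Cauchy family, which Wu (2025) used for simulation. A member with mean resultant length $\rho$ has
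$$m(F,\eps)=\frac2\pi\arctan\bigg(\frac{1-\rho}{1+\rho}\tan\frac\eps2\bigg).$$
Take two such distributions with $\rho=1/2$ and mean directions $0$ and $1$ radian, and let $\eps=1$. The ADTE is $1$. By Lemma \ref{ident} and (\ref{shiftLU}), the average rotation can be any number in $[0.28,1]$.

\section{Summary}\label{S5}
In this article, we found the exact limit to which the ADTE can be improved as a measure of the average individual rotation, for bounded rotations and a given concentration. The limit is positive even under randomization. It is attained with the same weights as in Wu (2025), applied to the whole distribution functions. These findings leave intact the use of the ADTE as a comparison of two mean directions.

Our bounds are worst-case statements over $\M(\rho,\eps)$. In a particular population, an empty arc or a strongly predictive covariate can reduce the ambiguity. We therefore recommend reporting $[\widetilde L(\eps),\widetilde U(\eps)]$ for plausible values of $\eps$ together with any point estimate.

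\section*{References}
\refmark Chabassier, A., Olivier, J., Josse, J. and Scornet, E. (2026). Shape-preserving treatment effects for functional outcomes. arXiv:2610.35180.
\refmark Delon, J., Salomon, J. and Sobolevski, A. (2010). Fast transport optimization for Monge costs on the circle. \textit{SIAM Journal on Applied Mathematics}, 70, 2239--2258.
\refmark Donoho, D. L. (1994). Statistical estimation and optimal recovery. \textit{The Annals of Statistics}, 22, 238--270.
\refmark Fulton, W. (1993). \textit{Introduction to Toric Varieties}. Princeton University Press.
\refmark Kurisu, D., Zhou, Y., Otsu, T. and M\"uller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.
\refmark Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory of Probability and Its Applications}, 35, 454--466.
\refmark Lev, V. F. (2005). Distribution of points on arcs. \textit{Integers}, 5(2), A11.
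\refmark Lev, V. F. (2007). More on points and arcs. \textit{Integers}, 7(2), A24.
\refmark Lin, Z., Kong, D. and Wang, L. (2023). Causal inference on distribution functions. \textit{Journal of the Royal Statistical Society Series B}, 85, 378--398.
\refmark R{\o}dseth, {\O}. J. (2008). Exponential sums and distinct points on arcs. arXiv:0812.4653.
\refmark Wu, K.-H. (2025). Causal inference for circular data. arXiv:2507.19889.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\bf Supporting Information}\end{center}

\section{Proof of Lemma \ref{polygon}}\label{AppA}
We have $\delta_0=\pi$, $\delta_1=\eps$ and $\delta_{j+1}=b_j\delta_j-\delta_{j-1}$. Induction on (\ref{rec}) gives
\begin{equation}\label{basic}
0\le\delta_{j+1}<\delta_j,\qquad b_j\ge2,\qquad N_{j+1}>N_j,\qquad N_jk_{j+1}-N_{j+1}k_j=1.
\end{equation}
The first point in (\ref{vertices}) is $(1,0)$, and $R_j=\eps-\delta_j/N_j$. If $\eps/\pi$ is rational, the $\delta_j$ lie in a discrete set, so the recursion stops at the point $(0,\eps)$. Otherwise it never stops, and the points converge to $(0,\eps)$ because $N_j\to\infty$.

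Suppose that $j\ge1$ and $\delta_j>0$. Then $\delta_j\le b_j\delta_j/2=(\delta_{j-1}+\delta_{j+1})/2<\pi$. Since $\sin t$ is strictly concave and $\sin t/t$ is decreasing on $(0,\pi)$,
$$\sin\delta_{j-1}+\sin\delta_{j+1}<2\sin(b_j\delta_j/2)\le b_j\sin\delta_j.$$
Put $S_j\triangleq N_{j+1}\sin\delta_j-N_j\sin\delta_{j+1}$. Then $S_0=0$ and
$$S_j-S_{j-1}=N_j(b_j\sin\delta_j-\sin\delta_{j-1}-\sin\delta_{j+1})>0.$$
Moreover,
$$\rho_j-\rho_{j+1}=\frac{S_j}{N_jN_{j+1}\sin\eps}>0,\qquad R_{j+1}-R_j=\frac{\pi}{N_jN_{j+1}}.$$
The $j$th edge therefore has slope $-\pi\sin\eps/S_j$. These slopes are negative and increase strictly with $j$, that is, as $\rho$ decreases. This gives (i). It also follows that $G$ is continuous, concave and decreasing.

For (ii), let $k=\lfloor N\eps/\pi\rfloor$ and $\delta=N\eps-\pi k$, so that $|\sin N\eps|=\sin\delta$. The claim is trivial if $\delta=0$. Otherwise $k_j/N_j\le k/N<k_{j+1}/N_{j+1}$ for some $j\ge1$. By the last identity in (\ref{basic}),
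$$(N,k)=a(N_j,k_j)+b(N_{j+1},k_{j+1})$$
with the nonnegative integers $a=Nk_{j+1}-N_{j+1}k$ and $b=N_jk-Nk_j$. Thus $\delta=a\delta_j+b\delta_{j+1}$. Subadditivity of $|\sin|$ and linearity of $G$ on this edge yield
$$\frac{\sin\delta}{N\sin\eps}\le\frac{aN_j}{N}\rho_j+\frac{bN_{j+1}}{N}\rho_{j+1}=G(k/N).$$
This gives (ii). \hfill$\square$

\section{Proof of Theorem \ref{arcs}}\label{AppB}
For integers $N\ge1$ and $k\ge0$, an \textit{$(N,k)$-chain} is a real sequence $(x_l)_{l\in\mathbb Z}$ such that
$$x_{l+N}=x_l+2\pi k\qquad\text{and}\qquad x_{l+1}-x_l\le2\eps\qquad\text{for all }l.$$
Negative steps are allowed. Periodic configurations of this kind are familiar from Aubry--Mather theory, but we need no result from it.

\medskip\noindent\textit{\underline{Part 1: A bound for chains.}}\\
We claim that, if $k/N<\eps/\pi$, every $(N,k)$-chain satisfies
\begin{equation}\label{chain}
\frac1N\sum_{l=1}^N\cos x_l\le G(k/N).
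\end{equation}
Call $2\eps-(x_{l+1}-x_l)\ge0$ the $l$th \textit{slack}. The slacks in one period sum to $2(N\eps-\pi k)>0$. The left side of (\ref{chain}) is a continuous function of $x_0$ modulo $2\pi$ and of the slacks, which range over a compact set. Hence a maximizer exists. Choose one with the smallest number $J\ge1$ of positive slacks per period.

The positive slacks cut a period into $J$ blocks, each an arithmetic progression with difference $2\eps$. Let block $u$ have first term $a_u$ and $n_u$ terms, and put $c_u=\lfloor n_u\eps/\pi\rfloor$ and $d_u=n_u\eps-\pi c_u\in[0,\pi)$. Summing a geometric series gives
\begin{equation}\label{block}
\sum_{l\in\text{block }u}e^{ix_l}=e^{i(a_u-\eps+d_u)}\,\frac{\sin d_u}{\sin\eps}.
\end{equation}
By Lemma \ref{polygon}(ii) and the concavity of $G$,
$$\frac1N\sum_{l=1}^N\cos x_l\le\sum_{u=1}^J\frac{n_u}{N}G(c_u/n_u)\le G\bigg(\frac1N\sum_{u=1}^Jc_u\bigg).$$
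Since $G$ is decreasing, it remains to show that $\sum_uc_u\ge k$. If $J=1$, this holds because $k\le\lfloor N\eps/\pi\rfloor$.

Let $J\ge2$. Translating one block, together with its periodic copies, increases one of its two adjacent slacks and decreases the other by the same amount. Small translations in both directions therefore preserve the chain conditions. If $d_u=0$, the sum (\ref{block}) vanishes for every translate. We could then translate block $u$ until an adjacent slack vanished, contradicting the minimality of $J$. Thus $d_u\in(0,\pi)$ for all $u$.

A translation rotates the nonzero number (\ref{block}). Its real part must be at a local maximum, so (\ref{block}) is real and positive. Modulo $2\pi$, block $u$ therefore begins at $\eps-d_u$ and ends at $\eps-d_u+2(n_u-1)\eps\equiv d_u-\eps$. The slack between blocks $u$ and $u+1$, with indices taken cyclically, is then congruent to $d_u+d_{u+1}\in(0,2\pi)$. Being positive, it is at least $d_u+d_{u+1}$. Summing over $u$ gives
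$$2(N\eps-\pi k)\ge2\sum_ud_u=2\Big(N\eps-\pi\sum_uc_u\Big).$$
Hence $\sum_uc_u\ge k$, and (\ref{chain}) follows.

\medskip\noindent\textit{\underline{Part 2: From chains to distributions.}}\\
Let $F$ have mean resultant length $\rho$, and rotate it so that $E(\cos\Theta)=\rho$. Write $m=m(F,\eps)$. Averaging over arcs gives $m\le\eps/\pi$, and we may assume $m>0$. Take a fraction $0<k/N<m$. For every $v$,
$$F(Q(v)+2\eps)\ge F(Q(v))+m\ge v+k/N,$$
so $Q(v+k/N)\le Q(v)+2\eps$. Thus $x_l=Q(V+lk/N)$ is a random $(N,k)$-chain, and each $x_l$ has the law of $\Theta$ modulo $2\pi$. Taking expectations in (\ref{chain}) gives $\rho\le G(k/N)$. Letting $k/N\uparrow m$ gives $\rho\le G(m)$, that is, $\pi m\le R(\rho,\eps)$.

\medskip\noindent\textit{\underline{Part 3: Equality.}}\\
Let $\nu_j$ put mass $1/N_j$ on each of the angles
$$x_l=\pi k_j+(2l-N_j-1)\eps,\qquad l=1,\dots,N_j.$$
Its first trigonometric moment is $(-1)^{k_j}\sin(N_j\eps)/(N_j\sin\eps)=\rho_j$. These points extend to an $(N_j,k_j)$-chain, since the closing step is $2\eps-2\delta_j\le2\eps$.

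Fix $x$. Over one period, the integer $\lceil(x_l-x)/(2\pi)\rceil$ gains $k_j$ in total and at most one per step. Whenever it increases, the new point lies in $(x,x+2\eps]$ modulo $2\pi$. Every such arc therefore has $\nu_j$-mass at least $k_j/N_j=R_j/\pi$. Mixtures of $\nu_j$ and $\nu_{j+1}$ now attain the bound for every $\rho\in(0,1]$, and the uniform distribution attains it for $\rho=0$. \hfill$\square$

\section{Proof of Lemma \ref{ident}}\label{AppC}
Note that $\kappa_0=E(\Theta^{(1)})-E(\Theta^{(0)})$. Given a coupling with $-s\le D\le t$, write $\Theta^{(0)}+D=\Theta^{(1)}+2\pi K$ with $K$ an integer, and put $c=E(K)$. Then $E(D)=\kappa_0+2\pi c$, and (\ref{lift}) gives
$$1+E\Big\lfloor\frac{x-\Theta^{(0)}-D}{2\pi}\Big\rfloor=F_1(x)-c.$$
The floor function is nondecreasing, so
\begin{equation}\label{sandwich}
F_0(x-t)\le F_1(x)-c\le F_0(x+s)\qquad\text{for all }x.
\end{equation}
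This is equivalent to $L(s)\le\kappa_0+2\pi c\le U(t)$.

Conversely, suppose that a real number $c$ satisfies (\ref{sandwich}). Following Delon et al.\ (2010), couple the outcomes as $Q_0(V)$ and $Q_1(V+c)$ modulo $2\pi$. By (\ref{sandwich}),
$$F_1(Q_0(v)+t)\ge v+c\qquad\text{and}\qquad F_0(Q_1(v+c)+s)\ge v.$$
Hence $Q_1(V+c)-Q_0(V)\in[-s,t]$, and this difference is $D$. Since $Q_1(v)-2\pi v$ has period one, $E(D)=\kappa_0+2\pi c$. This proves the first assertion.

Using the same $x$ in both lines of (\ref{LU}) gives
$$U(t)-L(s)\le2\pi\inf_x\{F_0(x+s)-F_0(x-t)\}=2\pi\,m\big(F_0,(s+t)/2\big).$$
Using $x+t$ in $U(t)$ and $x-s$ in $L(s)$ gives the same bound with $F_1$. By Theorem \ref{arcs}, $U(t)-L(s)\le2R(\rho^{(a)},(s+t)/2)$ for $a=0,1$. Averaging over $a$ and using concavity yields (\ref{width}). \hfill$\square$

\section{Proof of Theorem \ref{minimax}}\label{AppD}
\textit{\underline{Part 1: The lower bound.}}\\
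Assume $\eps_1\le\eps_2$, put $\eps=(\eps_1+\eps_2)/2$, and fix $\rho'\in(\rho,1)$. Take a maximizer in Theorem \ref{arcs} with mean resultant length $\rho'$. Let $F_0$ be its convolution with a wrapped Cauchy distribution of mean resultant length $\rho/\rho'$. Then $F_0$ has a positive smooth density and mean resultant length $\rho$. Convolution averages the masses of arcs, so $\pi\,m(F_0,\eps)\ge R(\rho',\eps)$.

Let $F_1$ be $F_0$ rotated by $\eps_1$. Then $F_1(x)=F_0(x-\eps_1)+c$ for a constant $c$, and $\kappa_0=\eps_1-2\pi c$. Substitution in (\ref{LU}) gives
\begin{equation}\label{shiftLU}
U(\eps_1)=\eps_1,\qquad L(\eps_2)=\eps_1-2\pi\,m(F_0,\eps).
\end{equation}
We form two populations with marginals $F_0,F_1$ and with potential outcomes independent of $(A,\mathbf X)$. The first has $D\equiv\eps_1$ and belongs to $\M(\rho,\eps_1)$. The second is supplied by Lemma \ref{ident}. It has $-\eps_2\le D\le\eps_1$, so it belongs to $\M(\rho,\eps_2)$, and its average rotation is
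\begin{equation}\label{second}
\kappa'=L(\eps_2)\le\eps_1-2R(\rho',\eps).
\end{equation}
The sample $\mathcal O$ has the same law in both. Therefore
$$\Err(T;\eps_1)+\Err(T;\eps_2)\ge E|T-\eps_1|+E|T-\kappa'|\ge2R(\rho',\eps).$$
Letting $\rho'\downarrow\rho$ gives (i).

\medskip\noindent\textit{\underline{Part 2: Sampling error.}}\\
Put $\Delta_n\triangleq\|\widetilde F_0-F_0\|_\infty+\|\widetilde F_1-F_1\|_\infty$. Both differences are periodic, so the norms may be taken over $[0,2\pi)$. Definition (\ref{LU}), and integration by parts for the last bound, give
\begin{equation}\label{stable}
\sup_t|\widetilde L(t)-L(t)|\le4\pi\Delta_n,\qquad\sup_t|\widetilde U(t)-U(t)|\le4\pi\Delta_n,\qquad|\widetilde\rho-\bar\rho|\le\pi\Delta_n.
\end{equation}
We show that $E(\Delta_n)\le\zeta_n$. For $x\in[0,2\pi)$, let
$$H(x)\triangleq\frac1n\sum_{i=1}^n\frac{A_i}{p(\mathbf X_i)}\mathbf 1(\Theta_i\le x).$$
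By (C1)--(C3), $E\{H(x)\}=F_1(x)$. Symmetrize with independent random signs, condition on the data, and order the $\Theta_i$. The supremum becomes a maximum of partial sums of independent centered terms bounded by $1/(n\eta)$. The symmetrization inequality and Doob's $L^2$ inequality each contribute a factor of two, so $E\|H-F_1\|_\infty\le4/(\eta\sqrt n)$.

Let $\widehat H$ be $H$ with $\widehat p$ in place of $p$, and let $w$ be its total mass. Then
$$\|\widehat H-H\|_\infty\le\frac1{n\eta^2}\sum_{i=1}^n|\widehat p(\mathbf X_i)-p(\mathbf X_i)|.$$
Also $\widehat H=w\widetilde F_1$, even when the arm is empty, and $|w-1|\le\|\widehat H-F_1\|_\infty$. It follows that $\|\widetilde F_1-F_1\|_\infty\le2\|\widehat H-F_1\|_\infty$, whose expectation is at most $\zeta_n/2$. The same argument applies to the control arm.

\medskip\noindent\textit{\underline{Part 3: The upper bounds.}}\\
Take a population in $\M(\rho,\eps)$. By Lemma \ref{ident}, $\kappa$ lies in $[L(\eps),U(\eps)]$, whose half-length is at most $R(\bar\rho,\eps)\le R(\rho,\eps)$. Together with Part 2, this gives (ii).

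Under (\ref{profile}), inequality (\ref{width}) gives $U(t)-r(t)\le L(s)+r(s)$ for all $s,t$. Since $L(\eps)\le\kappa\le U(\eps)$,
\begin{equation}\label{squeeze}
\kappa-r(\eps)\le\sup_t\{U(t)-r(t)\}\le\inf_s\{L(s)+r(s)\}\le\kappa+r(\eps).
\end{equation}
By (\ref{stable}), $\widetilde\kappa_r$ is within $4\pi\Delta_n$ of the average of the two middle terms. This gives (iii). \hfill$\square$

\section{Proof of Theorem \ref{adte}}\label{AppE}
Write $h=\eps/2$ and $\lambda=\lambda(\eps)=h/\cos^2h+\tan h$. The right side is the derivative of $h\tan h$, whose power series has nonnegative coefficients. Hence $\lambda(\cdot)$ is increasing and convex on $(0,\pi)$.

\medskip\noindent\textit{\underline{Part 1: A pointwise inequality.}}\\
For $w\le\eps$ and $|z|\le1$, we claim that
\begin{equation}\label{point}
w-z\sin w\le\lambda(1-z\cos w).
\end{equation}
For $w\le0$ the left side is nonpositive. For $0<w\le\eps$ it suffices to check $z=\pm1$. The case $z=-1$ says that $\lambda(w)\le\lambda(\eps)$. For $z=1$, both sides vanish at $w=0$, and their derivatives satisfy $1-\cos w=\tan(w/2)\sin w\le\lambda\sin w$.

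\medskip\noindent\textit{\underline{Part 2: The upper bound.}}\\
Take a population in $\M(\rho,\eps)$, with any $\rho\in(0,1)$, and let
$$Z\triangleq\cos\{\Theta^{(0)}-\mu^{(0)}+(D-\tau)/2\}.$$
Writing the cosine through exponentials gives
\begin{equation}\label{half}
E(Ze^{iD/2})=\tfrac12E\{e^{i(\Theta^{(1)}-\mu^{(0)}-\tau/2)}\}+\tfrac12E\{e^{-i(\Theta^{(0)}-\mu^{(0)}-\tau/2)}\}=\bar\rho\,e^{i\tau/2}.
\end{equation}
Put $u=\max(\tau-\eps,0)/2\in[0,\pi/2)$ and $W=(\tau-D)/2-u$. Then $W=\{\min(\tau,\eps)-D\}/2\le\eps$, and (\ref{half}) gives $E(Ze^{iW})=\bar\rho\,e^{-iu}$. Take expectations in (\ref{point}) with $(w,z)=(W,Z)$ and use $\bar\rho\ge\rho$. We obtain
\begin{equation}\label{gbound}
\tau-\kappa\le2g(u),\qquad g(u)\triangleq u-\rho\sin u+\lambda(1-\rho\cos u).
\end{equation}
The function $g$ is strictly increasing on $[0,\pi/2]$.

Now let $\rho>\sin h$. The imaginary part of (\ref{half}) gives $\rho|\sin(\tau/2)|\le\sin h$. Thus $|\tau|\le\tau_*\triangleq2\arcsin(\sin h/\rho)<\pi$, and $u\le u_*\triangleq\tau_*/2-h$. Note that $u_*>0$ because $\rho<1$. Put $q\triangleq(\rho^2-\sin^2h)^{1/2}/\cos h$, so that $\rho e^{i\tau_*/2}=q\cos h+i\sin h$. Then
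$$\rho\sin u_*=(1-q)\sin h\cos h,\qquad1-\rho\cos u_*=(1-q)\cos^2h.$$
Consequently $2g(u_*)=2u_*+2h(1-q)=\tau_*-q\eps=B(\rho,\eps)$, and $\tau-\kappa\le B(\rho,\eps)$. Reflecting the circle reverses the signs of $\tau$ and $\kappa$, so the same bound holds for $\kappa-\tau$.

\medskip\noindent\textit{\underline{Part 3: Sharpness.}}\\
For $\rho'\in[\sin h,1)$, put $q'=(\rho'^2-\sin^2h)^{1/2}/\cos h\in[0,1)$ and let
$$(\Theta^{(0)},D)=\begin{cases}(-h,\ \eps)&\text{with probability }(1+q')/2,\\(\pi+h,\ -\eps)&\text{with probability }(1-q')/2,\end{cases}$$
independently of $(A,\mathbf X)$. The first trigonometric moments of $\Theta^{(1)}$ and $\Theta^{(0)}$ are $q'\cos h\pm i\sin h$. Hence both lengths equal $\rho'$, the ADTE is $2\arcsin(\sin h/\rho')$, and $\kappa=q'\eps$.

If $\rho'>\rho$, add to both outcomes the same independent wrapped Cauchy angle with mean resultant length $\rho/\rho'$. This leaves $D$ and $\tau$ unchanged and produces a member of $\M(\rho,\eps)$. Letting $\rho'\downarrow\rho$ completes (i), and taking $\rho'=\sin h$ gives (ii). \hfill$\square$

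\section{Proof of Theorem \ref{compare}}\label{AppF}
The concave function $R(\cdot,\eps)$ lies above its chord $(1-\rho)\eps$. For the other inequality in (i), take the second population of Appendix \ref{AppD} with $\eps_1=\eps_2=\eps$. It has $\tau=\eps$, so (\ref{second}) and (\ref{gbound}) with $u=0$ give
$$2R(\rho',\eps)\le\tau-\kappa'\le2g(0)=2(1-\rho)\lambda(\eps).$$
Letting $\rho'\downarrow\rho$ proves (i), which extends to $\rho\in\{0,1\}$ by continuity. Statement (ii) is the inequality $g(0)<g(u_*)$ from Appendix \ref{AppE}.

For (iii), apply (\ref{width}) to the distributions $\widetilde F_0$ and $\widetilde F_1$. With (i) and the convexity of $\lambda$, this gives
$$\widetilde U(t)-\widetilde L(s)\le2(1-\widetilde\rho)\lambda\big((s+t)/2\big)\le r(s)+r(t),\qquad r\triangleq(1-\widetilde\rho)\lambda.$$
As in (\ref{squeeze}), it follows that $\widetilde U(\eps)-r(\eps)\le\widetilde\kappa_*\le\widetilde L(\eps)+r(\eps)$. Since $L(\eps)\le\kappa\le U(\eps)$, (\ref{stable}) yields
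$$|\widetilde\kappa_*-\kappa|\le(1-\widetilde\rho)\lambda(\eps)+4\pi\Delta_n\le(1-\rho)\lambda(\eps)+\pi\{4+\lambda(\eps)\}\Delta_n.$$
Taking expectations gives (iii). \hfill$\square$

\end{document}
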